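# Adaptive Weights Remove Only a Bounded Part of the Overestimation in $Q$-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADDQ controls overestimation by mixing the targets of $Q$-learning and double $Q$-learning with a locally chosen weight. The method is motivated by computations for a single bandit. We ask how much overestimation the best weight rule can remove when bandits are stacked into a tree of depth $H$, where the bias of $Q$-learning is linear in $H$. The answer is a bounded amount. Under target-matrix updates and without discounting, every local rule that gives both tables a common weight, bounded away from $0$ and $1$, returns at least the $Q$-learning estimate minus a term with exponential tails, uniformly in $H$. This holds even for a weight that is exactly unbiased at depth one, and for rules that see the entire return distributions. The result extends to ensembles and, to first order, to discounted problems. In contrast, an arbitrarily small asymmetry between the two weights can remove a linear amount of bias.

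## 1. Introduction

$Q$-learning (QL) bootstraps from a maximum of noisy estimates and therefore overestimates (Thrun & Schwartz, 1993). Double $Q$-learning (DQL) selects an action with one table and evaluates it with another. For a single maximum, this estimator has non-positive bias (van Hasselt, 2010). Some mixture of the two estimators is thus unbiased, which is the idea behind weighted DQL (Zhang et al., 2017). Other methods average several tables (Anschel et al., 2017), take their minimum (Fujimoto et al., 2018; Lan et al., 2020), or average over the actions that a test cannot separate from the best one (Waltz & Okhrin, 2022).

Döring et al. (2025) choose the mixing weight locally from the sample variances of learned return distributions. They prove that the resulting algorithm, ADDQ, converges if the weights of the two tables agree asymptotically. Their weight rule is motivated by a Gaussian bandit MDP. They list better rules, and computations in more general settings, as future work.

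Most bias calculations for such estimators concern one maximum, including the recent sharp bounds of Viakhirev et al. (2026). For several steps, Li et al. (2024) show that overestimation costs QL a factor of the horizon in sample complexity. Weng et al. (2020) compare the asymptotic mean-squared errors of QL and DQL, and Ren et al. (2021) show that underestimation can create spurious fixed points of DQL. These results leave open a question that the design of ADDQ suggests: *how much of the overestimation accumulated over many decisions can the best weight rule remove?*

One might expect that removing a fraction of the bias at each decision removes a fraction of the total. We stack the bandit MDP into a tree and show that this is false.

- For a class of adaptive targets that contains ADDQ, the total saving over QL is bounded uniformly in the depth. Neither the linear nor the logarithmic term of the bias can be lowered.
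- For weights at most $1/2$, the estimates of ADDQ and QL, computed from the same samples, differ by a tight random variable.
- The common weight is essential. Slightly different weights for the two tables can lower the linear term.

## 2. Overestimation in stacked bandit MDPs

### 2.1. The tree MDP and $Q$-learning

Fix $k\ge2$, a depth $H\ge1$ and a discount factor $\gamma\in(0,1]$. Put
$$\lambda=\sqrt{2\log k},\qquad H_\gamma=1+\gamma+\dots+\gamma^{H-1}.$$
The states are the vertices of a $k$-ary tree of depth $H$ with root $o$. Leaves are terminal, and the height of a vertex is its distance to the leaves. The actions at $v$ lead deterministically to its children, and we identify each action with the child $w$ it leads to.

The reward of $w$ is $\mathcal N(\mu_w,\sigma^2)$-distributed with $\sigma>0$. The means $\mu_w$ are drawn once, independently from $\mathcal N(0,\tau^2)$, and expectations include this draw. For $\tau=0$ and $H=1$ this is one side of the bandit MDP of Döring et al. (2025). For $\tau>0$ there are almost surely no tied actions.

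We use the update scheme of their Appendix A: cyclic exploration, step-sizes $1/\#\text{visits}$ and a frozen target matrix. Every action is sampled $N$ times, and values are propagated from the leaves to the root. If $\bar r_w$ is the mean of the samples of $w$, then QL computes
$$V^{QL}(v)=\max_w\big(\bar r_w+\gamma V^{QL}(w)\big).$$
Here and below, $w$ ranges over the children of $v$. The $\bar r_w$ are iid $\mathcal N(0,\omega^2)$, where
$$\omega^2=\tau^2+\sigma^2/N.$$

Let $M_H$ be the maximum of $\sum_{i=1}^H\gamma^{i-1}\xi_{v_i}$ over all paths $o,v_1,\dots,v_H$, for iid standard Gaussians $\xi_w$. Then $V^{QL}(o)$ has the law of $\omega M_H$, and the optimal value $V^*(o)$ has the law of $\tau M_H$. Hence
$$\mathbb E[V^{QL}(o)-V^*(o)]=(\omega-\tau)\,\mathbb E M_H,\qquad \mathbb E M_H\le\lambda H_\gamma. \tag{1}$$
The inequality is standard and is rederived in Appendix A.

For $\gamma=1$, $M_H$ is the maximum of a branching random walk. Theorem 3 of Addario-Berry & Reed (2009), applied to Gaussian steps, gives constants $C,c>0$ depending only on $k$ such that
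$$\mathbb P\Big(\Big|M_H-\lambda H+\frac{3}{2\lambda}\log H\Big|>x\Big)\le Ce^{-cx}\qquad(H\ge1,\ x\ge0). \tag{2}$$

### 2.2. Weighting works for a single decision

Split the samples of each action evenly between tables $A$ and $B$, with sample means $r^A_w$ and $r^B_w$. Without projection, the means of the return distributions of ADDQ satisfy $Q^{A/B}(w)=r_w^{A/B}+\gamma T^{A/B}(w)$. The targets $T^{A/B}$ vanish at leaves, and otherwise
$$
\begin{aligned}
T^A(v)&=\beta_vQ^A(a^*)+(1-\beta_v)Q^B(a^*),& a^*&=\arg\max_wQ^A(w),\\
T^B(v)&=\beta_vQ^B(b^*)+(1-\beta_v)Q^A(b^*),& b^*&=\arg\max_wQ^B(w).
\end{aligned}\tag{3}
$$
The weight $\beta_v$ belongs to the action leading to $v$, and we freeze it together with the target matrix. The targets $T^A(o)$ and $T^B(o)$ are the estimates of $V^*(o)$.

**Proposition 2.1.** *Let $H=1$ and $\tau>0$. Then $\mathbb E\,T^A(o)=\mathbb E\,V^*(o)$ for the weight*
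$$\beta^*=\frac{\tau}{\tau+\sqrt{\tau^2+2\sigma^2/N}}\in\Big(0,\frac12\Big).$$

The short computation is in Appendix A. The weight $\beta^*$ decreases with the reward variance, as the ADDQ weight does. For one decision, then, a variance-based weight removes the entire bias.

## 3. Adaptive weights over long horizons

### 3.1. From ADDQ to mixing targets

Our argument needs only a few properties of (3). Split the samples evenly between $d\ge1$ tables and set $Q^j(w)=r^j_w+\gamma T^j(w)$, with $T^j=0$ at leaves.

The *data* of an action are its samples, possibly together with further material such as earlier samples or random seeds. They are iid over actions. The *data below $v$* are the data of all strict descendants of $v$.

**Definition 3.1.** Fix $\delta>0$ and $D\ge0$. An action $w$ at $v$ is *plausible* if
$$\max_lQ^l(w)\ge\max_{w'}\min_lQ^l(w')-D\omega.$$
A *mixing target* has the form
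$$T^j(v)=\sum_w\pi_j(w\mid v)\sum_{l=1}^dP_{jl}(v)\,Q^l(w),$$
where

- each $\pi_j(\cdot\mid v)$ is a probability vector on the plausible actions;
- $P(v)$ is a doubly stochastic matrix with all entries at least $\delta$;
- the vectors $\pi_j(\cdot\mid v)$, and the matrices $P(w)$ of the children of $v$, are measurable functions of the data below $v$. Vertices of equal height use the same functions.

The matrix $P(o)$ may depend on all data. The target is *conservative* if $\sum_jT^j(v)\le\max_w\sum_lQ^l(w)$ always holds.

**ADDQ:** If $\beta_v\in[\delta,1-\delta]$ is chosen locally in this sense, then (3) is a mixing target with $d=2$, $D=0$ and
$$P(v)=\begin{pmatrix}\beta_v&1-\beta_v\\1-\beta_v&\beta_v\end{pmatrix}.$$
The weight of an action may depend on the return distributions of that action, of its siblings and of everything below them. This includes the relative-variance rule of Döring et al. (2025), for which $\delta=1/4$.

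The sum $T^A+T^B$ is non-decreasing in $\beta_v$, because $Q^A(a^*)+Q^B(b^*)\ge Q^B(a^*)+Q^A(b^*)$. At $\beta_v=1/2$ it is at most $\max_w(Q^A+Q^B)(w)$. So weights at most $1/2$ are conservative.

**Other targets:** Any mixing target with $\pi_1=\dots=\pi_d$ is conservative. Examples are QL itself, ensembles that select by the minimum and evaluate by the average, and the test-based average of Waltz & Okhrin (2022) with known equal variances.

### 3.2. The saving is bounded

**Theorem 3.2.** *Let $\gamma=1$. There are constants $C,c>0$, depending only on $k,d,\delta,D$, such that for every mixing target, every $H$ and every $x\ge0$,*
$$\mathbb P\Big(\min_jT^j(o)<V^{QL}(o)-\omega x\Big)\le Ce^{-cx}.$$
*If the target is conservative, then also*
$$\mathbb P\Big(\max_j\big|T^j(o)-V^{QL}(o)\big|>\omega x\Big)\le Ce^{-cx}.$$

By (1) and (2), every conservative mixing target therefore has bias
$$\mathbb E[T^j(o)-V^*(o)]=(\omega-\tau)\Big(\lambda H-\frac3{2\lambda}\log H\Big)+O(\omega). \tag{4}$$
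For all other mixing targets, the right-hand side is a lower bound. With discounting we obtain the leading term.

**Theorem 3.3.** *For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon,k,d,\delta,D$, such that for every mixing target, every $H$ and every $\gamma\in(0,1]$,*
$$\mathbb E\,T^j(o)\ge\omega\big((\lambda-\varepsilon)H_\gamma-C\big).$$

Theorem 3.3 applies in particular to QL. Together with (1), it shows that the ratio of the bias of a mixing target to the bias of QL has lower limit at least $1$ as $H_\gamma\to\infty$.

**The mechanism, informally:** If one action is clearly ahead in all tables, a mixing target passes its average value on unchanged. An unusually high estimate is typically clearly ahead of its siblings. Rare high estimates thus propagate as they do under QL, and their probability gains a factor of about $k$ per level until they become typical.

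In the language of travelling waves, the estimates form a pulled front. The principle that such fronts have a universal speed and logarithmic delay goes back to Bramson (1978) and Ebert & van Saarloos (2000). It has been proved for non-local Fisher–KPP equations with sufficiently light-tailed kernels (Penington, 2018; Bouin et al., 2020). Bramson & Zeitouni (2009) prove tightness for a family of scalar recursions on trees.

Our recursion is vector-valued, is not monotone, and has arbitrary data-dependent coefficients. Appendix B gives a direct proof. Its use of barrier estimates and amplification follows the tradition of McDiarmid (1995) and Addario-Berry & Reed (2009).

### 3.3. Two examples

**The unbiased weight:** The constant weight $\beta^*$ of Proposition 2.1 gives a conservative mixing target. Its bias is zero at depth one and is given by (4) at depth $H$. The fraction of the QL bias that it removes falls from $1$ to $O(1/H)$.

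**A wrong decision:** Let $\gamma=1$. Suppose the agent can either stop with reward $0$ or enter a tree in which all rewards are $\mathcal N(-\mu,\sigma^2)$ with $\mu>0$. Stopping is optimal, and table $j$ prefers to enter if $T^j(o)>0$.

**Corollary 3.4.** *Let $H\to\infty$ with all other parameters fixed. If $N<2\sigma^2\log k/\mu^2$, then under any mixing target all tables prefer to enter with probability tending to one. If $N>2\sigma^2\log k/\mu^2$, then under any conservative mixing target, including QL, all tables prefer to stop with probability tending to one.*

Indeed, adding $\mu$ to all rewards maps mixing targets to mixing targets and adds $\mu H$ to $T^j(o)$. The claim then follows from Theorem 3.2 and (2) with $\omega=\sigma/\sqrt N$. So adaptive weights do not lower the sample threshold for the correct decision, even by a constant factor.

### 3.4. The role of the common weight

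Now allow different weights $\beta^A_v$ and $\beta^B_v$ in the two lines of (3). The columns of $P(v)$ then need not sum to one.

**Proposition 3.5.** *For $\varepsilon\in(0,1)$ choose*
$$\beta^A_v=\tfrac12-\tfrac\varepsilon2\operatorname{sgn}\big(Q^A(a^*)-Q^B(a^*)\big),\qquad 
\beta^B_v=\tfrac12-\tfrac\varepsilon2\operatorname{sgn}\big(Q^B(b^*)-Q^A(b^*)\big).$$
*Then $|\beta^A_v-\beta^B_v|\le\varepsilon$ and, for all $H$ and $\gamma$,*
$$\mathbb E\,T^A(o)\le\omega(\lambda-\eta)H_\gamma,\qquad\eta=-\frac1\lambda\log\mathbb E\,e^{-\lambda\varepsilon|\zeta|}>0,$$
*where $\zeta\sim\mathcal N(0,\sigma^2/(N\omega^2))$.*

See Appendix A for the proof. This rule is a softened form of clipping (Fujimoto et al., 2018). It satisfies every condition of Definition 3.1 except the one on column sums. It escapes Theorem 3.3 because it penalizes an action even when that action is clearly the best.

## 4. Summary, limitations, and future work

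For one bandit, a variance-based weight can remove all overestimation. For a tree of bandits, no mixing target removes more than a bounded amount. Within this class, refining the rule that turns return distributions into weights cannot change the growth of the bias.

The theorems concern target-matrix updates with an even split of Gaussian samples. They do not cover fully online updates or function approximation. The constants are large, so the results are compatible with useful gains at short horizons. The constants also deteriorate as $\delta\to0$, and pure DQL is not covered.

Two questions remain. (i) Is the saving bounded uniformly in $\gamma$ as well as in $H$? (ii) For constant weights, the bias per level is the same for all $\beta\in(0,1/2]$. It is strictly larger at $\beta=1$, where each table runs QL on half of the samples. At which weight does it start to increase?

## References

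Addario-Berry, L. and Reed, B. Minima in branching random walks. *Ann. Probab.*, 37:1044–1079, 2009.

Anschel, O., Baram, N., and Shimkin, N. Averaged-DQN: Variance reduction and stabilization for deep reinforcement learning. *ICML*, 2017.

Bouin, E., Henderson, C., and Ryzhik, L. The Bramson delay in the non-local Fisher-KPP equation. *Ann. Inst. H. Poincaré C*, 37:51–77, 2020.

Bramson, M. Maximal displacement of branching Brownian motion. *Comm. Pure Appl. Math.*, 31:531–581, 1978.

Bramson, M. and Zeitouni, O. Tightness for a family of recursion equations. *Ann. Probab.*, 37:615–653, 2009.

Döring, L., Wille, B., Birr, M., Bîrsan, M., and Slowik, M. ADDQ: Adaptive distributional double Q-learning. *ICML*, 2025. arXiv:2506.19478.

Ebert, U. and van Saarloos, W. Front propagation into unstable states: universal algebraic convergence towards uniformly translating pulled fronts. *Physica D*, 146:1–99, 2000.

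Fujimoto, S., van Hoof, H., and Meger, D. Addressing function approximation error in actor-critic methods. *ICML*, 2018.

Lan, Q., Pan, Y., Fyshe, A., and White, M. Maxmin Q-learning: Controlling the estimation bias of Q-learning. *ICLR*, 2020.

Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. Is Q-learning minimax optimal? A tight sample complexity analysis. *Oper. Res.*, 72:222–236, 2024.

McDiarmid, C. Minimal positions in a branching random walk. *Ann. Appl. Probab.*, 5:128–139, 1995.

Penington, S. The spreading speed of solutions of the non-local Fisher–KPP equation. *J. Funct. Anal.*, 275:3259–3302, 2018.

Ren, Z., Zhu, G., Hu, H., Han, B., Chen, J., and Zhang, C. On the estimation bias in double Q-learning. *NeurIPS*, 2021.

Thrun, S. and Schwartz, A. Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*, 1993.

van Hasselt, H. Double Q-learning. *NeurIPS*, 2010.

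Viakhirev, I., Borodin, K., and Mkrtchian, G. Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948, 2026.

Waltz, M. and Okhrin, O. Addressing maximization bias in reinforcement learning with two-sample testing. arXiv:2201.08078, 2022.

Weng, W., Gupta, H., He, N., Ying, L., and Srikant, R. The mean-squared error of double Q-learning. *NeurIPS*, 2020.

Zhang, Z., Pan, Z., and Kochenderfer, M. J. Weighted double Q-learning. *IJCAI*, 2017.

## A. Two Gaussian computations (Proofs of Propositions 2.1 and 3.5)

*Proof of Proposition 2.1.* Put $s^2=\tau^2+2\sigma^2/N$. The $r^A_w$ are iid $\mathcal N(0,s^2)$, and $\mathbb E[r^B_w\mid r^A]=(\tau^2/s^2)\,r^A_w$. Therefore
$$\mathbb E\,T^A(o)=\big(\beta s+(1-\beta)\tau^2/s\big)\,\mathbb E M_1.$$
This equals $\tau\,\mathbb E M_1$ for $\beta=\tau/(\tau+s)$. ∎

From now on we rescale so that $\omega=1$ and write
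$$r^j_w=\xi_w+\zeta^j_w,\qquad\xi_w=\bar r_w.$$
Then $\xi_w$ is standard Gaussian. The Gaussian vector $\zeta_w$ is uncorrelated with $\xi_w$, hence independent of it. Its coordinates are centred, sum to zero and have variance at most $d-1$.

*Proof of Proposition 3.5.* Let a bar denote the average of the two tables and a tilde half their difference. Both targets are values of $\bar Q-\varepsilon|\tilde Q|$, so
$$e^{\lambda\bar T(v)}\le\sum_w\exp\Big(\lambda\xi_w+\lambda\gamma\bar T(w)-\lambda\varepsilon\big|\zeta^A_w+\gamma\tilde T(w)\big|\Big).$$
For this rule, $T(w)$ is independent of $(\xi_w,\zeta_w)$. For every $r$, the probability $\mathbb P(|\zeta+x|\le r)$ is maximal at $x=0$. Hence $\mathbb E e^{-\lambda\varepsilon|\zeta+x|}\le e^{-\lambda\eta}$ for all $x$.

Let $\phi_h=\lambda^{-1}\log\mathbb E e^{\lambda\bar T(v)}$ for $v$ of height $h$. Using $ke^{\lambda^2/2}=e^{\lambda^2}$ and Jensen's inequality for the power $\gamma$, we get
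$$\phi_{h+1}\le\lambda-\eta+\gamma\phi_h.$$
By symmetry and Jensen's inequality, $\mathbb E\,T^A(o)=\mathbb E\,\bar T(o)\le\phi_H\le(\lambda-\eta)H_\gamma$. ∎

The same computation for $V^{QL}$, with $\eta=0$, gives the inequality in (1).

## B. Lower bounds for mixing targets (Proofs of Theorems 3.2 and 3.3)

Constants $C,c>0$ may change from line to line. They depend only on $k,d,\delta,D$, and on $\varepsilon$ in the arguments specific to Theorem 3.3. We may assume $\delta\le1/2$, and we put $\rho=1-\delta^2$.

Let $z_w=\max_j|\zeta_w^j|$ and $\nu_w=|\xi_w|+z_w$. Let $\bar\nu_i(v)$ be the maximum of $\nu$ over the descendants of $v$ at distance $i$, or $0$ if there are none. For $\theta>0$ and weights $p_i\ge0$ with $\sum_i p_i\le1$, Hölder's inequality gives
$$\mathbb E\exp\Big(\theta\sum_ip_i\bar\nu_i(v)\Big)\le\prod_i\big(k^i\,\mathbb Ee^{\theta\nu_w}\big)^{p_i}\le C(\theta)\,k^{\sum_iip_i}. \tag{5}$$

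### B.1. Envelopes and dominant vertices

The target $T(v)$ may depend on the siblings of $v$ through $P(v)$. We first bound it by quantities that do not. For non-terminal $v$, put $q_{jl}(v)=\sum_w\pi_j(w\mid v)Q^l(w)$ and
$$
L(v)=\min_j\min_p\sum_lp_l\,q_{jl}(v),\qquad G(v)=\max_{w,l}Q^l(w),
$$
where $p$ ranges over probability vectors with entries at least $\delta$. Further, define
$$\Psi(v)=\max\big\{L(v),\ \gamma\max_w\Psi(w)-1\big\}.$$
At leaves, set $L=G=\Psi=0$. Then $L(v)\le T^j(v)\le G(v)$ for all $j$.

All three quantities are functions of the data below $v$. They are therefore iid over the vertices of a given height $h$, and we write $L_h$ and $\Psi_h$ for generic copies. By induction, $|L(v)|\le\sum_i\gamma^{i-1}\bar\nu_i(v)$. For $\gamma<1$, applying (5) with $p_i=(1-\gamma)^2\gamma^{i-1}$ gives
$$\mathbb E\exp\big((1-\gamma)^2|L_h|\big)\le C. \tag{6}$$

**Lemma B.1.** *For non-terminal $v$,*
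$$L(v)\ge\gamma\Big(\delta\max_wL(w)+(1-\delta)\min_wL(w)\Big)-\bar\nu_1(v)-D. \tag{7}$$
*For every $v$,*
$$G(v)\le\Psi(v)+R(v),\qquad R(v):=\sum_{i\ge1}\rho^{\lfloor(i-1)/2\rfloor}\big(1+\bar\nu_i(v)\big). \tag{8}$$

*Proof.* All entries $Q^l(w)$ are at least $\gamma\min_wL(w)-\bar\nu_1(v)$. A plausible action has an entry of at least $\gamma\max_wL(w)-\bar\nu_1(v)-D$, and this entry receives weight at least $\delta$. This proves (7).

For (8), consider a non-terminal child $w$. The smallest of the numbers $q_{jl}(w)$ is at most $L(w)$, and it enters one of the targets with weight at least $\delta$. Hence
$$\min_lT^l(w)\le(1-\delta)G(w)+\delta L(w).$$
This also holds at leaves. The smallest target in turn has weight at least $\delta$ in each row of $P(v)$, so
$$\sum_lP_{jl}(v)Q^l(w)\le\nu_w+\gamma\big(\rho G(w)+(1-\rho)L(w)\big).$$
Write $\chi=(G-\Psi)^+$. Since $L(w)\le\Psi(w)$ and $\gamma\Psi(w)\le\Psi(v)+1$, we obtain
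$$\max_jT^j(v)-\Psi(v)\le1+\bar\nu_1(v)+\rho\max_w\chi(w).$$
The definition of $G$ likewise gives
$$\chi(v)\le1+\bar\nu_1(v)+\max_w\big(\max_jT^j(w)-\Psi(w)\big)^+.$$
Combining the two bounds,
$$\chi(v)\le2+\bar\nu_1(v)+\bar\nu_2(v)+\rho\max_u\chi(u),$$
where $u$ ranges over the grandchildren of $v$ and an empty maximum is $0$. Iteration proves (8). ∎

Call a vertex *dominant* if every action on the path from $o$ to it is the only plausible action at its parent. The root is dominant, and all dominant vertices lie on one branch.

For a path $o=v_0,v_1,\dots,v_n$ with $n\ge1$ and a number $y$, define
$$Y_{n+1}=y,\qquad Y_i=\xi_{v_i}+\gamma Y_{i+1},\qquad W_i=\sum_{s=i}^n\rho^{s-i}z_{v_s}.$$
For a sibling $u$ of some $v_i$, put $Z(u)=D+\nu_u+R(u)$. Hölder's inequality and (5) give
$$\mathbb Ee^{W_i}\le C,\qquad\mathbb Ee^{Z(u)}\le C. \tag{9}$$

**Lemma B.2.** *Let $x_1,\dots,x_n\in\mathbb R$. Suppose that $L(v_n)\ge y$ and that, for all $1\le i\le n$ and all siblings $u$ of $v_i$,*
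$$\Psi(u)\le x_i\qquad\text{and}\qquad W_i+Z(u)<Y_i-\gamma x_i.$$
*Then $v_n$ is dominant and $L(o)\ge\gamma x_1$.*

*Proof.* We show by backward induction that $Q(v_i)\ge Y_i\mathbf 1+e_i$ coordinatewise, for a vector $e_i$ with sum zero and $\|e_i\|_\infty\le W_i$. For $i=n$, take $e_n=\zeta_{v_n}$.

Assume the claim for $i$. By (8), every sibling $u$ of $v_i$ satisfies
$$\min_lQ^l(v_i)\ge Y_i-W_i>\gamma x_i+Z(u)\ge D+\max_lQ^l(u).$$
So $v_i$ is the only plausible action at $v_{i-1}$. With $P=P(v_{i-1})$, it follows that
$$T(v_{i-1})=PQ(v_i)\ge Y_i\mathbf 1+Pe_i.$$
The vector $Pe_i$ has sum zero because the columns of $P$ sum to one. Moreover, $Pe_i=(P-\delta\mathbf 1\mathbf 1^{\top})e_i$ has sup-norm at most $(1-d\delta)W_i\le\rho W_i$. For $i>1$, the claim therefore holds with $e_{i-1}=\zeta_{v_{i-1}}+\gamma Pe_i$.

Finally, $L(o)\ge\min_lQ^l(v_1)\ge\gamma x_1$. ∎

### B.2. The lower envelope reaches the median of $\Psi$

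Let $\psi_h$ be a median of $\Psi_h$, so that $\psi_0=0$. Put $f(x)=(x+1)/\gamma$, and write $f^n$ for its iterates and $|v|$ for the depth of $v$. The definition of $\Psi$ has two consequences.

- If $\Psi(o)\ge x$, then $L(v)\ge f^{|v|}(x)$ for some vertex $v$.
- If $\Psi(o)\le x$, then $\Psi(v)\le f^{|v|}(x)$ for every vertex $v$.

**Lemma B.3.** *There are $\gamma_0\in[1/2,1)$ and $c>0$ such that $\mathbb P(L_h\ge\psi_h)\ge c$ whenever $\gamma\in[\gamma_0,1]$ and $\psi_h\ge0$.*

*Proof.* Work in a tree of depth $h$ and put $x_n=f^n(\psi_h)$. Let $F_v$ be the event that $L(v)\ge x_{|v|}$ while $L(u)<x_{|u|}$ for all strict descendants $u$ of $v$. The first consequence above gives $\sum_v\mathbb P(F_v)\ge1/2$.

**Step 1: Very deep vertices can be ignored.** Let $n_0=(1-\gamma)^{-2}$, with $n_0=\infty$ if $\gamma=1$. For $n>n_0$ we have $x_n\ge\gamma^{-n}\ge e^{\sqrt n}$ and $(1-\gamma)^2\ge1/n$. By (6),
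$$\sum_{|v|>n_0}\mathbb P(F_v)\le C\sum_{n>n_0}k^n\exp\big(-e^{\sqrt n}/n\big).$$
Choose $\gamma_0$ so that the right-hand side is at most $1/4$. Then $\sum_{|v|\le n_0}\mathbb P(F_v)\ge1/4$.

**Step 2: Given $F_v$, the vertex $v$ is dominant with probability bounded below.** Let $v=v_n$ with $1\le n\le n_0$, and take $y=x_n$. Since $x_i=\gamma x_{i+1}-1$, we have for $i=n-t$
$$Y_i-\gamma x_i=\gamma^t\xi_v+\Gamma_t+\Xi_t,$$
where
$$\Gamma_t=\sum_{s=1}^t\gamma^s,\qquad\Xi_t=\sum_{s=0}^{t-1}\gamma^s\xi_{v_{i+s}}.$$
The variable $\Xi_t$ is centred Gaussian with variance at most $1+\Gamma_t$. Also $\Gamma_t\ge\lfloor\sqrt t\rfloor/4$, because $t\le n_0$ and $\gamma^s\ge1/4$ for $s\le1/(1-\gamma)$.

For $K>0$, let $A_v$ be the event that
$$\Psi(u)\le x_i\qquad\text{and}\qquad W_i+Z(u)<\gamma^tK+\Gamma_t+\Xi_t$$
for all $i=n-t\in\{1,\dots,n\}$ and all siblings $u$ of $v_i$. The conditions on $\Psi$ all hold on $\{\Psi(o)\le\psi_h\}$. For the other conditions, use Markov's inequality with (9) and the independence of $W_i$, $Z(u)$ and $\Xi_t$. This gives
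$$\mathbb P(A_v)\ge\frac12-C\sum_{t<n}e^{-\gamma^tK-\Gamma_t/2}\ge\frac12-C\sum_{t\ge0}e^{-2^{-t}K-\lfloor\sqrt t\rfloor/8}.$$
By dominated convergence, we can fix $K$ so that this is at least $1/4$.

The events $F_v$, $A_v$ and $\{\xi_v\ge K\}$ are independent. Call their intersection $F'_v$, and put $F'_o=F_o$. By Lemma B.2, on $F'_v$ the vertex $v$ is dominant and $L(o)\ge\psi_h$.

**Step 3: Summation.** Of two distinct dominant vertices, one is a descendant of the other. By the definition of $F_v$, the events $F'_v$ are therefore disjoint. Thus
$$\mathbb P(L_h\ge\psi_h)\ge\sum_{|v|\le n_0}\mathbb P(F'_v)\ge\frac1{16}\,\mathbb P(\xi\ge K).\qquad∎$$

### B.3. A lower bound with positive probability

We consider sequences $m_n=\sum_{i=1}^n\gamma^{i-1}\Delta_i$ with $\Delta_i\in[0,\lambda]$ in two cases.

- **Case I:** $\gamma=1$ and $m_n=\lambda n-\frac3{2\lambda}\varphi(n)$, where $\varphi(x)=\log(1+x/2)$. Here $\Delta_i\ge\lambda-\frac3{4\lambda}>0$.
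- **Case II:** $\Delta_i=\Delta:=\lambda-\varepsilon$ with $\varepsilon\in(0,\lambda)$, and $\gamma\in[\gamma_1,1]$. The number $\gamma_1\in[\gamma_0,1)$ depends on $\varepsilon$ and is chosen below.

**Lemma B.4.** *In both cases, $\mathbb P(L_h\ge m_h-\lambda)\ge c$ for all $h$.*

*Proof.* **Step 1: Choice of a starting level.** Work in a tree of depth $h$. Put
$$B_0=\max_{0\le n\le h}\big(m_n+\gamma^n\psi_{h-n}\big),\qquad B_i=\gamma^{-i}(B_0-m_i),$$
and let $n$ attain the maximum. Then $\psi_{h-i}\le B_i$ for $0\le i\le h$, with equality at $i=n$. Also $B_{i-1}=\gamma B_i+\Delta_i$.

Since $B_0\ge m_h\ge m_n$, we have $B_n\ge0$. Lemma B.3 gives
$$\mathbb P(L_{h-n}\ge B_n)\ge c. \tag{10}$$
If $n=0$, we are done. Assume $n\ge1$ and fix a path $v_0,\dots,v_n$.

**Step 2: Control of the siblings.** Let $\ell_1,\dots,\ell_n$ be integers with $\ell_i\ge\ell_*$ and $\gamma^{\ell_i}\ge1/2$. Here $\ell_*\ge1$ is a fixed integer with $Ce^{-\ell_*}\le1/10$ for the constant in (9). Put
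$$x_i=B_i+2(\lambda+1)\ell_i.$$
For any $x$ we have $f(B_{i-1}+x)=B_i+(x+\Delta_i+1)/\gamma$. With $s=\min(i,\ell_i)$, iteration gives $f^s(B_{i-s})\le x_i$.

A vertex of height $h-i+s$ has $k^s$ descendants of height $h-i$, with independent values of $\Psi$. Hence
$$\mathbb P(\Psi_{h-i}\le x_i)^{k^s}\ge\mathbb P(\Psi_{h-i+s}\le B_{i-s})\ge\tfrac12,$$
and so $\mathbb P(\Psi_{h-i}>x_i)\le2^{-\min(i,\ell_i)}\log2$.

Let $\mathcal S$ be the event that $W_i<\ell_i$, $Z(u)<\ell_i$ and $\Psi(u)\le x_i$ for all $i$ and all siblings $u$ of $v_i$. The conditions for different siblings are independent of each other and of the $W_i$. The events $\{W_i<\ell_i\}$ are decreasing in the independent variables $z_{v_1},\dots,z_{v_n}$, so they are positively correlated by Harris' inequality.

Each sibling, and each $W_i$, violates its conditions with probability at most $1/2$. Using (9) and $1-x\ge e^{-2x}$ on $[0,1/2]$, we obtain
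$$\mathbb P(\mathcal S)\ge\exp\Big(-C\sum_{i=1}^n(2^{-i}+2^{-\ell_i})\Big).$$

**Step 3: Reduction to one random walk.** Take $y=B_n$ and put $X_i=Y_i-B_{i-1}$. Then
$$X_{n+1}=0,\qquad X_i=\gamma X_{i+1}+\xi_{v_i}-\Delta_i.$$
Let $\mathcal R$ be the event that $X_i\ge(2\lambda+4)\ell_i$ for all $1\le i\le n$. On $\mathcal R$ we have $Y_i-\gamma x_i\ge2\ell_i$.

The events $\mathcal R$, $\mathcal S$ and $\{L(v_n)\ge B_n\}$ are independent. On their intersection, Lemma B.2 shows that $v_n$ is dominant and
$$L(o)\ge\gamma B_1=B_0-\Delta_1\ge m_h-\lambda.$$
At most one of the $k^n$ vertices of depth $n$ is dominant. Summing over them and using (10),
$$\mathbb P(L_h\ge m_h-\lambda)\ge c\,k^n\,\mathbb P(\mathcal R)\exp\Big(-C\sum_{i=1}^n2^{-\ell_i}\Big). \tag{11}$$
The constants in (11) do not depend on the choice of the $\ell_i$.

**Step 4: Case I.** Write $t=n+1-i$ and $\hat t=\min(t,n-t)$, and choose
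$$\ell_i=\ell_*+\lceil2\log_2(1+\hat t\,)\rceil.$$
Then $\sum_i2^{-\ell_i}\le C$, so it remains to prove $\mathbb P(\mathcal R)\ge ck^{-n}$.

We have $X_i=S_t-(m_n-m_{n-t})$ for a standard Gaussian random walk $S$. Since $\varphi$ is concave and increasing with $\varphi(0)=0$,
$$m_n-m_{n-t}-\frac tnm_n=\frac3{2\lambda}\Big(\frac tn\varphi(n)-\varphi(n)+\varphi(n-t)\Big)\le\frac3{2\lambda}\varphi(\hat t\,).$$
Put $b_t=S_t-\frac tnS_n$ and $g(t)=K\log(1+\hat t\,)$. If the constant $K$ is large enough, $\mathcal R$ contains the intersection of the two independent events
$$\{S_n\ge m_n+K\}\qquad\text{and}\qquad\{b_t\ge g(t)-1\text{ for }1\le t<n\}.$$
The Gaussian tail estimate bounds the probability of the first from below by
$$cn^{-1/2}e^{-(m_n+K)^2/(2n)}\ge c\,n\,k^{-n}.$$

It remains to show that the second event has probability at least $c/n$. Realize $b$ as a Brownian bridge on $[0,n]$, and interpolate $g$ linearly between integers. By the reflection principle, $\mathcal E=\{b\ge-1\text{ on }[0,n]\}$ has probability $1-e^{-2/n}\ge c/n$. The Cameron–Martin formula gives
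$$\mathbb P(b\ge g-1\text{ on }[0,n])=\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\Big(-\sum_{t=1}^{n-1}\kappa_tb_t-\frac12\int_0^ng'(s)^2\,ds\Big)\Big],\tag{12}$$
where $\kappa_t=2g(t)-g(t-1)-g(t+1)$.

The integral is bounded uniformly in $n$. Also $|\kappa_t|\le C/\hat t^{\,2}$, except for at most two middle values of $t$, where $|\kappa_t|\le C/n$. Thus $\sum_t|\kappa_t|\,\hat t^{\,1/2}\le C$.

For $x>-1$, the reflection principle also gives
$$\mathbb P(\mathcal E\mid b_t=x)=\big(1-e^{-2(1+x)/t}\big)\big(1-e^{-2(1+x)/(n-t)}\big)\le\frac{8(1+x)^2}{n\hat t}.$$
As $b_t$ is centred Gaussian with variance at most $\hat t$, it follows that $\mathbb E[|b_t|\mid\mathcal E]\le C\hat t^{\,1/2}$. Jensen's inequality under $\mathbb P(\cdot\mid\mathcal E)$ now bounds (12) from below by $c\,\mathbb P(\mathcal E)\ge c/n$.

**Step 5: Case II.** Define $\alpha>0$ by $2\alpha=\log k-\Delta^2/2$, and let $S$ again be a standard Gaussian random walk. A finite sequence with positive sum has a cyclic shift whose partial sums are all positive. Hence
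$$p_s:=\mathbb P(S_t>\Delta t\text{ for }1\le t\le s)\ge\frac1s\,\mathbb P(S_s>\Delta s)=e^{-s\Delta^2/2-o(s)}.$$
Fix $s$ with $p_s>(e^{\alpha}/k)^s$. Take all $\ell_i$ equal to an integer $\ell\ge\ell_*$ with $C2^{-\ell}\le\alpha$, for the constant $C$ in (11). With $K=(2\lambda+4)\ell$,
$$X_i-K=\gamma(X_{i+1}-K)+\xi_{v_i}-\Delta-(1-\gamma)K.$$
Starting from a value at least $K$, the probability of staying at least $K$ for $s$ further steps is smallest when the starting value is $K$. That smallest probability tends to $p_s$ as $\gamma\to1$. Choose $\gamma_1\in[\gamma_0,1)$ so that it exceeds $(e^\alpha/k)^s$ for all $\gamma\ge\gamma_1$, and so that $\gamma_1^\ell\ge1/2$.

The first step gives $X_n\ge K$ with a fixed positive probability. Applying the Markov property to blocks of length $s$ then yields $\mathbb P(\mathcal R)\ge c(e^\alpha/k)^n$. Inserting this into (11) completes the proof. ∎

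### B.4. From positive probability to exponential tails

**Lemma B.5.** *In both cases, $\mathbb P(L_h<m_h-x)\le Ce^{-cx}$ for all $h$ and all $x\ge0$.*

*Proof.* For $v$ of height $h$, put $U(v)=(m_h-\lambda-L(v))^+$, with generic copy $U_h$. In both cases $m_{h+1}-\gamma m_h\le\lambda$, so (7) implies
$$U(v)\le\delta\min_wU(w)+(1-\delta)\max_wU(w)+\bar\nu_1(v)+D+\lambda. \tag{13}$$
Define the quantiles
$$\theta_h(s)=\inf\{x\ge0:\mathbb P(U_h>x)\le e^{-s}\}.$$
By Lemma B.4, there is $s_0>0$ such that $\theta_h(s)=0$ for all $h$ and all $s\le s_0$.

Let $s>s_0$ and $K>0$, and let $v$ have height $h+1$. The $k\ge2$ variables $U(w)$ are independent, so
$$
\begin{aligned}
\mathbb P\big(\min_wU(w)>\theta_h(2s/3)\big)&\le e^{-4s/3}\le e^{-s_0/3}e^{-s},\\
\mathbb P\big(\max_wU(w)>\theta_h(s+K)\big)&\le ke^{-K}e^{-s},\\
\mathbb P\big(\bar\nu_1(v)+D+\lambda>s+K\big)&\le Ce^{-K}e^{-s}.
\end{aligned}
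$$
Fix $K$ so large that the three bounds sum to at most $e^{-s}$. Then (13) gives
$$\theta_{h+1}(s)\le\delta\,\theta_h(2s/3)+(1-\delta)\,\theta_h(s+K)+s+K\qquad(s>s_0). \tag{14}$$

Let $J(s)$ be the least integer $i\ge0$ with $(2/3)^is\le s_0$, and put
$$\Phi(s)=\frac{6s}\delta+K'\Big(1-(\delta/2)^{J(s)}\Big).$$
For $s>s_0$ we have $J(2s/3)=J(s)-1$. With $\Phi$ in place of $\theta_h$, the right-hand side of (14) is therefore at most
$$\Phi(s)-s+K+\frac{6K}\delta-K'(\delta/2)^{J(s)}.$$
The function $J$ is bounded on $[0,K+6K/\delta]$. For a large constant $K'$, the last expression is thus at most $\Phi(s)$ for all $s>s_0$.

Since $\theta_0=0$ and $\Phi\ge0$, induction gives $\theta_h\le\Phi$ for all $h$. Hence $\mathbb P(U_h>6s/\delta+K')\le e^{-s}$ for all $s\ge0$. ∎

*Proof of Theorem 3.2.* With $\omega=1$, we have $V^{QL}(o)=M_H$ and $\min_jT^j(o)\ge L(o)$. In Case I, $m_H$ differs from $\lambda H-\frac3{2\lambda}\log H$ by a bounded amount. Lemma B.5 and (2) therefore give
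$$\mathbb P(M_H-L(o)>x)\le Ce^{-cx},$$
which proves the first claim.

For a conservative target, induction on the height gives $\frac1d\sum_jT^j(v)\le V^{QL}(v)$. Hence $L(o)\le M_H$ and
$$L(o)\le T^j(o)\le dM_H-(d-1)L(o).$$
So $|T^j(o)-M_H|\le d\,(M_H-L(o))$, which proves the second claim. ∎

*Proof of Theorem 3.3.* We may assume $\varepsilon<\lambda$. For $\gamma\ge\gamma_1$, Lemma B.5 in Case II gives
$$\mathbb E\,T^j(o)\ge\mathbb EL_H\ge(\lambda-\varepsilon)H_\gamma-C.$$
For $\gamma<\gamma_1$, we have $H_\gamma\le(1-\gamma_1)^{-1}$, and (6) gives $\mathbb E|L_H|\le C(1-\gamma_1)^{-2}$. The claim then holds after enlarging $C$. ∎
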